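\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,tikz}
\def\eps{\varepsilon}
\def\p{\varphi}
\def\F{\mathcal{F}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\toll}{toll}
\DeclareMathOperator{\sw}{sw}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\mix}{mix}
\newtheorem{thm}{Theorem}
\newcommand{\claim}[2]{\textit{\textbf{Claim #1:} #2}}
\begin{document}

\title{Policy Iteration can take exponential time to optimize PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Policy Iteration (PI) is exponential on general Markov Decision Processes, but it has been conjectured to be polynomial for PageRank Optimization (PRO), where one switches edges of a graph on or off to maximize the PageRank of a node. Hollanders, Delvenne and Jungers, who made the conjecture, showed that PRO becomes equivalent to the Stochastic Shortest Path problem once weights, costs and exclusivity constraints are added to it.

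We show that none of these additions is needed. Every Stochastic Shortest Path problem reduces to PRO on an unweighted graph of out-degree at most two, and when states have at most two actions the reduction preserves every step of PI. We then disprove the conjecture: on such graphs with $N$ nodes, the worst-case number of iterations is $2^{\Theta(N)}$. In particular, PI can need $2^{\Omega(N)}$ iterations on $N$ states when all costs are $1$ and all transition probabilities are $1/2$ or $1$. Finally, we give a lower bound for PageRank with zapping and an upper bound $2^{O(N\log\log N)}$ for arbitrary out-degrees.
\end{abstract}

\section*{Introduction}

A search engine needs a measure of the importance of a webpage, and the best known one is \textit{PageRank} \cite{BP}. A surfer moves on the graph of the web by following, at each step, a uniformly chosen outgoing link. The PageRank of a page is the long-run frequency of the surfer's visits to it.

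A webmaster who controls some of the links may wish to make this frequency as large as possible for a given page \cite{KNV,FABG}. The same question arises when some links are unreliable and one wants to know how far the PageRank can vary \cite{IT}. In \textit{PageRank Optimization} (PRO), we are given $f$ \textit{free edges} and must decide which of them to activate. Cs\'aji, Jungers and Blondel \cite{CJB} expressed PRO as a \textit{Stochastic Shortest Path} problem (SSP), which is a kind of \textit{Markov Decision Process} (MDP). This gives a polynomial algorithm by linear programming. They also adapted Howard's \textit{Policy Iteration} (PI) \cite{How} to PRO. The adapted algorithm is called \textit{PageRank Iteration} (PRI).

Hollanders, Delvenne and Jungers \cite{HDJ11} studied the opposite direction. Their main theorem states that SSP is equivalent to a \textit{generalized} problem (GPRO), in which edges carry weights and costs and some pairs of free edges are mutually exclusive. They left open whether exclusivity can be replaced by weights of polynomial value. They regarded exclusivity as the feature that makes SSP harder than PRO, and conjectured from extensive experiments that the number of iterations of PRI is polynomial in $f$. They later obtained an exponential lower bound for a close variation of PRO by a perturbation analysis \cite{HDJ12a}. To our knowledge, the conjecture for PRO itself has remained open.

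Much more is known for general MDPs. With two actions in each of $N$ states, PI takes $O(2^N/N)$ iterations \cite{MS}, and it is strongly polynomial for a fixed discount factor \cite{Ye,HMZ,Sch}. Fearnley \cite{Fea}, building on Friedmann \cite{Fri}, proved an exponential lower bound, which was extended to discounted MDPs in \cite{HDJ12b}. Recently, Zhong and Ye \cite{ZY} proved a $2^{\Omega(N)}$ bound for deterministic discounted MDPs with two actions per state. These examples use exponentially large rewards, which PRO does not have. With small numbers, the bounds we know of are subexponential in $N$. Christ and Yannakakis \cite{CY} obtain $2^{\Omega(N^{1/3})}$ with bounded parameters, even under perturbations. Zhong and Ye obtain $\exp(\Omega((N/\log N)^{1/4}))$ for deterministic discounted MDPs with rewards of constant size.

In this work, we first strengthen the main theorem of \cite{HDJ11} by replacing GPRO with PRO itself (Theorem~\ref{thm1}). This answers the question on weights, with all weights equal to one. We then construct graphs with $N$ nodes and out-degree at most two on which PRI takes $2^{\Omega(N)}$ iterations (Theorem~\ref{thm2}). This disproves the conjecture and is optimal for such graphs up to the constant in the exponent. It also shows that PI needs no large numbers to be exponential in the number of states.

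Section 1 fixes the definitions. Section 2 reduces SSP to PRO, and Section 3 proves the lower bound. Section 4 treats PageRank with zapping and graphs of large out-degree.

\section{Definitions}

We define the two problems, and an intermediate model that both of our constructions use. All norms are maximum norms.

\textbf{Stochastic Shortest Path.}
An SSP has finitely many states and, in addition, an absorbing cost-free target $\tau$. An action $u$ of a state $s$ has a rational expected cost $C(s,u)$, of any sign, and rational transition probabilities $P^u_{s,s'}$. A \textit{policy} $\mu$ selects one action in each state. As in \cite{HDJ11}, the target must be reachable from every state under every policy. The \textit{value} $J^\mu(s)$ is the expected total cost from $s$, which is to be minimized. The value of an action is
\[
q^\mu(s,u)=C(s,u)+\sum_{s'}P^u_{s,s'}J^\mu(s').
\]
A \textit{step of PI} replaces $\mu$ by a policy that selects an action minimizing $q^\mu(s,\cdot)$ in every state. A policy is optimal if and only if it already selects such actions \cite{BT}.

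\textbf{PageRank Optimization.}
A PRO instance is a digraph on $N$ nodes without loops or parallel edges, with a node $v$ and a set $\F$ of $f$ free edges. The other edges are \textit{fixed}. We assume throughout that the fixed edges alone make the graph strongly connected. An instance is \textit{plain} if, moreover, every node has at most two outgoing edges, fixed or free.

A policy is a set $\mu\subseteq\F$, and an edge is \textit{active} if it is fixed or belongs to $\mu$. The surfer follows a uniformly chosen active edge. Split $v$ into a node $v_s$ that keeps its outgoing edges and an absorbing node $v_t$ that keeps its incoming edges. Let $\p^\mu_i$ be the expected time to reach $v_t$ from $i$. The PageRank of $v$, which is to be maximized, equals $1/\p^\mu_{v_s}$.

The \textit{gain} of an edge $e=(i,j)$ is $g^\mu_e=\p_i^\mu-\p_j^\mu-1$. The algorithm PRI \cite[Algorithm 1]{HDJ11} repeatedly replaces $\mu$ by
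\[
\mu'=\{e\in\F : g_e^\mu\ge 0\}
\]
and stops when $\mu'=\mu$. We count the iterations that change the policy.

\textbf{Networks.}
A \textit{network} consists of a target $\tau$, of value $0$, and of nodes of the four kinds below. Here $a$ and $b$ are nodes or the target, and $c$ is a nonnegative integer. Switches and choices are the \textit{decision nodes}, and a policy sets each of them \textit{off} or \textit{on}.
\begin{center}
\begin{tabular}{ll}
node & value\\ \hline
average $\avg(a,b)$ & $(J(a)+J(b))/2$\\
toll $\toll(a,c)$ & $c+J(a)$\\
switch $\sw(a,b)$ & $J(a)$ if off,\quad $(J(a)+J(b))/2$ if on\\
choice $\ch(a,b)$ & $J(a)$ if off,\quad $J(b)$ if on
\end{tabular}
\end{center}
These equations describe a random walk that pays at the tolls. We require that it can reach $\tau$ from every node under every policy, so they have a unique solution $J^\mu$. For a decision node $u$ with successors $(a,b)$, put
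\[
\Delta_u^\mu=J^\mu(a)-J^\mu(b).
\]
A step of PI turns $u$ on if $\Delta^\mu_u>0$ and off if $\Delta_u^\mu<0$. Averages, switches and zero tolls have direct counterparts in PRO. Choices and positive tolls do not, and we call them \textit{heavy}.

\textbf{Remarks.} We will use the following standard facts.
\begin{enumerate}
\item Let $P^\nu$ be the transition matrix of a PRO policy $\nu$ on the $N$ nodes other than $v_t$. Let $E_i^\nu$ be the set of active edges leaving $i$. Since $\p^\nu=\mathbf 1+P^\nu\p^\nu$, any two policies satisfy
\begin{equation}\label{eq:diff}
\p^\mu-\p^\nu=(I-P^\nu)^{-1}x,\qquad\text{where } x_i=\frac1{|E_i^\nu|}\sum_{e\in E_i^\nu}g_e^\mu .
\end{equation}
The sum in $x_i$ is zero for $\nu=\mu$ and is largest for $\nu=\mu'$. Hence $\p^{\mu'}\le\p^\mu$. If equality holds, the gains are unchanged and PRI stops at $\mu'$. So PRI never returns to a policy that it has left, and it takes fewer than $2^f$ iterations.

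\item A policy $\mu$ of maximal PageRank contains every free edge of positive gain and none of negative gain. Otherwise, let $\nu$ be obtained by flipping one offending edge $(i,j)$. Then $x\ge0$ and $x_i>0$ in \eqref{eq:diff}. As fixed edges lead from $v_s$ to $i$, we get $\p^\nu_{v_s}<\p^\mu_{v_s}$.

\item Let $P$ be the transition matrix on the $N$ transient states of an absorbing chain, with entries in $\{0,\frac12,1\}$. Absorption within $N$ steps has probability at least $2^{-N}$, so $\|(I-P)^{-1}\|\le N2^N\le4^N$. The matrix $2(I-P)$ is integral with absolute row sums at most $4$, so its determinant is at most $4^N$ in absolute value. Thus, for an integer vector $c$, the entries of $(I-P)^{-1}c$ have a common denominator that is at most $4^N$.
\end{enumerate}

\section{Equivalence between PRO and SSP}

PRO reduces to SSP by \cite{CJB}. In this section we prove the converse.

\begin{thm}\label{thm1}
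From an SSP with $n$ states and a total of $m$ actions, one can build in polynomial time a plain PRO instance with $m-n$ free edges, whose nodes include the states. There is a map $\mu\mapsto\hat\mu$, computable in polynomial time, from its policies onto those of the SSP, such that:
\begin{enumerate}
\item[(i)] if $\mu$ maximizes the PageRank of $v$, then $\hat\mu$ is optimal;
\item[(ii)] for all policies $\mu,\nu$ and states $s$, if $J^{\hat\mu}(s)<J^{\hat\nu}(s)$, then $\p_s^\mu<\p_s^\nu$;
\item[(iii)] if every state has at most two actions, then the map is a bijection and sends every step of PRI to a step of PI.
\end{enumerate}
\end{thm}

\begin{proof}
We pass from the SSP to a network, and then from the network to a graph. The first half uses known devices: a potential in the manner of Tseng \cite{Tse}, the simulation of probabilities by fair coins \cite{ZP}, and the splitting of states from \cite{HDJ11}.

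\textbf{\textsc{From SSP to a network.}}

\claim{1}{We may assume that the costs are nonnegative integers.}

Put $s_0=\tau$ and number the states $s_1,\dots,s_n$ so that every action of $s_i$ enters $\{s_0,\dots,s_{i-1}\}$ with positive probability. This can be done greedily. Indeed, if no remaining state could be numbered next, each would have an action that stays among the remaining states, and some policy would never reach $\tau$.

Let $2\theta$ be the smallest positive transition probability, let $K=\theta^{-n}\max|C|$, and put $w(s_i)=K(1-\theta^i)$. For every action $u$ of $s_i$,
\[
w(s_i)-\sum_{s'}P^u_{s_i,s'}w(s')\ \ge\ K(2\theta\cdot\theta^{i-1}-\theta^i)\ \ge\ \max|C|.
\]
Add the left-hand side to $C(s_i,u)$. The costs become nonnegative, and both $J^\mu(s)$ and $q^\mu(s,u)$ increase by exactly $w(s)$. Then multiply all costs by a common denominator. No comparison between actions or between policies at a given state is affected.

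\claim{2}{There is a network of polynomial size whose decision nodes are $m-n$ choices, and in which every policy $\mu$ induces an SSP policy $\hat\mu$. It has a node of value $J^{\hat\mu}(s)$ for each state and a node of value $q^{\hat\mu}(s,u)$ for each action.}

Represent an action by a toll of its cost, followed by averages that draw the next state. Suppose that its positive probabilities are $a_1/A,\dots,a_\ell/A$, and let $r=\lceil\log_2A\rceil$. A binary tree of averages of depth $r$ draws a uniform integer in $[0,2^r)$. Consecutive intervals of lengths $a_1,\dots,a_\ell$ lead to the successor states, and the remaining integers lead back to the root. Cut each branch as soon as its outcome is determined. At most $\ell$ averages then remain at each depth.

Represent a state whose actions have tolls $t_1,\dots,t_k$ by $\ch(t_1,\ch(t_2,\dots\ch(t_{k-1},t_k)\dots))$, or by $t_1$ if $k=1$. A policy $\mu$ leads along this chain to one action, which defines $\hat\mu$. Every SSP policy arises in this way. Observed at the states, the walk has the transitions and costs of $\hat\mu$, which proves the claim.

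\textbf{\textsc{From a network to PRO.}} We need one gadget for tolls and one for choices.

\claim{3}{For every integer $d\ge1$, there is a gadget with $O(1+\log d)$ nodes, fixed edges only and out-degree at most two, which is entered at a node $u$ and left by a single edge to a node $a$, such that $\p_u=d+\p_a$.}

For $d\le3$, take a path. Given a gadget for $d$, redirect its exit edge to a new node. If the new node points only to $a$, we get a gadget for $d+1$. If it points to both $a$ and $u$, we get one for $2(d+1)$. Every $d$ is reached in $O(1+\log d)$ such operations.

\claim{4}{Let $\eps=2^{-\ell}$ with $\ell\ge1$, and let $D=3/\eps-2$. There is a gadget with $2\ell+2$ nodes, out-degree at most two and one free edge $e$, which is entered at $u$ and left towards $a$ or $b$, such that}
\begin{align*}
\p_u&=D+\p_a, & g_e&=\p_a-\p_b-1 &&\text{if $e$ is inactive},\\
\p_u&=D+\frac{1+\eps\p_a+\p_b}{1+\eps}, & g_e&=\frac{\eps}{1+\eps}(\p_a-\p_b-1)&&\text{if $e$ is active}.
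\end{align*}

A \textit{ladder} from $x_0$ to $x_{\ell+1}$ has new nodes $x_1,\dots,x_\ell$. Its edges are fixed: they are $(x_0,x_1)$ and, for $1\le j\le\ell$, both $(x_j,x_{j+1})$ and $(x_j,x_0)$. From $x_1$, the surfer reaches $x_{\ell+1}$ before $x_0$ with probability $\eps$. The expected time to reach one of the two is $2-2\eps=\eps D-1$. Hence
\begin{equation}\label{eq:ladder}
\p_{x_1}=\eps D-1+(1-\eps)\p_{x_0}+\eps\p_{x_{\ell+1}}.
\end{equation}
If $(x_0,x_1)$ is the only active edge leaving $x_0$, this gives $\p_{x_0}=D+\p_{x_{\ell+1}}$.

The gadget consists of a ladder from $u$ to $a$, a ladder from a new node $u'$ to $b$, and the free edge $e=(u,u')$; see Figure~\ref{fig}. We always have $\p_{u'}=D+\p_b$. If $e$ is inactive, then $\p_u=D+\p_a$. If $e$ is active, then \eqref{eq:ladder} gives
\[
2\p_u=2+\big(\eps D-1+(1-\eps)\p_u+\eps\p_a\big)+(D+\p_b),
\]
which is the stated formula for $\p_u$. Both gains follow from $g_e=\p_u-\p_{u'}-1$.

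\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,->,thick,every node/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
\node (u) at (0,0) {$u$}; \node (a) at (8,0) {$a$};
\node (w) at (0,-1.4) {$u'$}; \node (b) at (8,-1.4) {$b$};
\foreach \j in {1,2,3}{
  \node (x\j) at (2*\j,0) {}; \node (y\j) at (2*\j,-1.4) {};
  \draw (x\j) to[bend right=28] (u); \draw (y\j) to[bend left=28] (w);}
\draw (u)--(x1); \draw (x1)--(x2); \draw (x2)--(x3); \draw (x3)--(a);
\draw (w)--(y1); \draw (y1)--(y2); \draw (y2)--(y3); \draw (y3)--(b);
\draw[dashed] (u)--(w);
\end{tikzpicture}
\caption{\footnotesize The gadget for a choice, with $\ell=3$. The dashed edge is free. The upper ladder plays the part of the small weight suggested in \cite[Remark 2]{HDJ11}. The lower ladder adds the same delay on the way to $b$, so that the delay cancels in the gain.}\label{fig}
\end{figure}

\claim{5}{Consider a network with $N$ nodes, of which $h$ are heavy, and with tolls at most $C\ge1$. One can build in polynomial time a plain PRO instance with $O(N+h(N+\log C))$ nodes, which include those of the network, and with one free edge $e(u)$ for each decision node $u$, such that for all policies $\mu,\nu$:}
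\begin{itemize}
\item \textit{if $\Delta_u^\mu\ne0$, then $g^\mu_{e(u)}$ is nonzero and has the sign of $\Delta_u^\mu$;}
\item \textit{if $J^\mu(s)<J^\nu(s)$ at a network node $s$, then $\p^\mu_s<\p^\nu_s$.}
\end{itemize}

Here $u$ is on exactly when $e(u)$ is active. First insert a zero toll on both outgoing arcs of every average, switch and choice. This rules out loops and parallel edges and at most triples the number of nodes, which we still call $N$. Let $R$ be the least power of two with $R\ge\max(16^N,C)$, and set
\[
\eps=\frac1{16R^4},\qquad \Lambda=1024R^6.
\]
The target $\tau$ becomes $v$. An average gets two fixed edges. A switch $\sw(a,b)$ gets a fixed edge to $a$ and a free edge to $b$. A toll $\toll(a,c)$ becomes the gadget of Claim 3 with $d=\Lambda c+1$, and a choice becomes the gadget of Claim 4.

Every node built so far reaches $v$ by fixed edges, because $\tau$ is reachable when all decision nodes are off. To make the fixed edges strongly connected, add a path of new nodes starting at $v$, with one new node for each earlier node other than $v$, and a fixed edge from the former to the latter. This does not change the time to reach $v_t$ from the earlier nodes. The instance is plain and has the stated size.

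Fix a policy, and write the network equations as $J=c+PJ$. By Remark 3, $\|(I-P)^{-1}\|\le R$ and $\|J\|\le R^2$. By Claims 3 and 4, the hitting times of the network nodes satisfy
\[
\p=\Lambda c+r+\widetilde P\p,\qquad 0\le r_i\le 3/\eps=48R^4.
\]
The matrix $\widetilde P$ differs from $P$ only at the choices that are on, where a mass $\eps/(1+\eps)$ is moved from $b$ to $a$. As $\p\ge0$, we have $\|(\widetilde P-P)\p\|\le\eps\|\p\|$. Put $\xi=\|\p-\Lambda J\|$. From $\p-\Lambda J=(I-P)^{-1}\big(r+(\widetilde P-P)\p\big)$ we obtain
\[
\xi\le R\big(48R^4+\eps(\Lambda R^2+\xi)\big)\le112R^5+\xi/2,
\]
and so $\xi\le224R^5$.

By Remark 3, two distinct network values, even under different policies, differ by at least $16^{-N}\ge1/R$. After multiplication by $\Lambda$, they differ by at least $1024R^5$. The corresponding hitting times are therefore in the same order, and differ by at least $576R^5>1$. This proves the second assertion. For the first, the gain at a switch is $\p_a-\p_b$ or half of it, and the gain at a choice is a positive multiple of $\p_a-\p_b-1$. Both have the sign of $\Delta_u$ when $\Delta_u\neq0$.

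\textbf{\textsc{Conclusion.}} Apply Claim 5 to the network of Claim 2. Statement (ii) is immediate. If $\mu$ maximizes the PageRank, then by Remark 2 and Claim 5 every choice points to a successor of least value. The chain of each state then leads to an action of least value, which gives (i). Finally, a state with two actions is a single choice between them, and by Claim 5 PRI selects the better one whenever their values differ. This gives (iii).
\end{proof}

Since SSP is solvable in polynomial time, the strength of the theorem lies in (ii) and (iii), which hold for all policies. Note also that every node of our instance has a fixed outgoing edge. We thus make no use of the convention in \cite{CJB,HDJ11} that treats a node with only free edges as an exclusive choice.

\section{Running Policy Iteration on PRO}

Theorem~\ref{thm1} transfers lower bounds for two-action problems, such as that of \cite{ZY}, to PRI. However, every heavy node is expanded into a long gadget, so the resulting bound is only subexponential in the size of the graph. We now avoid this loss with a network that has just twelve heavy nodes.

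\begin{thm}\label{thm2}
For every $n\ge4$, there is a plain PRO instance with $O(n)$ nodes and $f=23n+2$ free edges, and an initial policy from which PRI takes at least $2^{n+1}>2^{f/23}$ iterations. No free edge has zero gain during the first $2^{n+1}$ iterations.

Hence Conjecture 1 of \cite{HDJ11} is false, and the worst-case number of iterations on plain instances with at most $N$ nodes is $2^{\Theta(N)}$.
\end{thm}

The idea is as follows. The values of two nodes $L_0$ and $L_1$ decrease in turn, so that their difference changes sign at every iteration. This difference is a clock, under which switches behave as NOR gates. The gates decrement a binary counter. The counter is copied into \textit{registers}, which are subgraphs whose expected cost is an affine function of the stored number. A walk from $L_0$ or $L_1$ crosses a register exponentially many times, and this amplifies a small decrease of the cost into the next tick of the clock. All the bits share these two amplifiers.

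Binary counters underlie the earlier lower bounds \cite{Fri,Fea,CY}, and Zhong and Ye \cite{ZY} keep two copies of a counter so that one holds the value while the other is rewritten. Fearnley and Savani \cite{FS} evaluate Boolean circuits by strategy improvement, with Friedmann's example as a clock. In our network, the circuit produces its own clock.

\begin{proof}
The upper bound follows from Remark 1, since $f\le N$ in a plain instance. For the lower bound, we describe a network, then a sequence of policies, and then we check that PI follows this sequence.

\textbf{\textsc{The network.}} Put $\delta=2^{n+1}$. The indices range over $p\in\{0,1\}$, $k\in\{0,1,2,3\}$ and $0\le i<n$. Whenever $k$ is given, $p$ stands for $k\bmod2$.

The \textit{clock} consists of the following nodes, where $Q_{p,0}=\tau$ and $1\le j\le 2n+1$:
\begin{align*}
L_p&=\avg(X_p,Q_{p,2n+1}), & Q_{p,j}&=\avg(L_p,Q_{p,j-1}), & X_p&=\ch(S_{p,n},S_{p+2,n}),\\
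E_p&=\toll(L_{1-p},2\delta-1), & W_p&=\toll(L_p,18), & H_p&=\toll(L_p,8).
\end{align*}

\textit{Register} $k$ consists of the nodes
\begin{align*}
Z_{k,i}&=\sw(B^1_{k,i},W_p), & C_{k,i}&=\sw(H_p,Z_{k,i}),\\
S_{k,0}&=\toll(L_p,4-k), & S_{k,i+1}&=\avg(S_{k,i},C_{k,i}).
\end{align*}

The \textit{counter} has four layers of \textit{gates}, which include the nodes $B^1_{k,i}$. A gate of layer $k$ has a list of at most $n$ inputs $G_1,\dots,G_r$, which are gates of layer $k-1 \bmod 4$. It is the switch
\[
\sw\big(L_p,\ \avg(E_p,\mix(G_1,\dots,G_r))\big),
\]
where $\mix$ of the empty list is $L_{1-p}$ and $\mix(G_1,\dots,G_r)=\avg(\mix(G_1,\dots,G_{r-1}),G_r)$. The value of $\mix(G_1,\dots,G_r)$ is thus a convex combination of the values of $L_{1-p}$ and of the inputs, in which each input has weight at least $2^{-n}$. Lists with a common prefix share the nodes of that prefix.

For an integer $1\le m<2^n$, let $m_i$ be its bit of weight $2^i$, and let $\ell(m)$ be the least $i$ with $m_i=1$. The table lists the gates, for all $i$ and all $\alpha,\beta\in\{0,1\}$. A layer \textit{displays} $m$ if its gates are on exactly as in the last column.
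\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
layer & gate & inputs & on if and only if\\ \hline
$k=1,2,3$ & $B^\alpha_{k,i}$ & $B^{1-\alpha}_{k-1,i}$ & $m_i=\alpha$\\
$1$ & $Y_i$ & $B^1_{0,0},\dots,B^1_{0,i-1},B^0_{0,i}$ & $\ell(m)=i$\\
$2$ & $F^1_i$ & $Y_0,\dots,Y_{i-1}$ & $\ell(m)\ge i$\\
$2$ & $F^0_i$ & $Y_{n-1},\dots,Y_i$ & $\ell(m)<i$\\
$3$ & $A_i^{\alpha\beta}$ & $B^{1-\alpha}_{2,i},F_i^{1-\beta}$ & $m_i=\alpha$ and $\mathbf 1[\ell(m)\ge i]=\beta$\\
$0$ & $B^1_{0,i}$ & $A_i^{00},A_i^{11}$ & $m_i=1$\\
$0$ & $B^0_{0,i}$ & $A_i^{01},A_i^{10}$ & $m_i=0$
\end{tabular}
\end{center}
The \textit{NOR rule} turns a gate on exactly when none of its inputs is on. By the table, if layer $k-1$ displays $m$ and $k\in\{1,2,3\}$, this rule makes layer $k$ display $m$. If layer $3$ displays $m\ge2$, it makes layer $0$ display $m-1$, because subtracting one flips exactly the bits $i\le\ell(m)$.

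Under every policy, each node has a path to $L_0$ or $L_1$, and $L_p$ has a path to $\tau$ through the nodes $Q_{p,j}$. So this is a network. The input lists have $O(n)$ distinct prefixes, hence there are $O(n)$ nodes. The decision nodes are $15n$ gates, $8n$ register switches and two choices. The heavy nodes are the twelve nodes $X_p,E_p,W_p,H_p,S_{k,0}$, and all tolls are below $2^{n+2}$.

\textbf{\textsc{The policies.}} Let $T=2^{n+1}$. For $-4\le s\le T$, put
\[
m(s)=2^n-2-\lfloor s/4\rfloor,
\]
so that $2\le m(s)<2^n$, and write $m_i(s)$ for its bits. At time $t$, the \textit{phase} of register $k$ is $r_k=(t-k-1)\bmod4$. For $0\le t\le T$, define $\mu_t$ as follows.
\begin{enumerate}
\item[(a)] If $t-k$ is even, layer $k$ displays $m(t-k)$. If $t-k$ is odd, all its gates are off.
\item[(b)] $Z_{k,i}$ is on if and only if $t-k$ is odd and $m_i(t-k)=1$.
\item[(c)] $C_{k,i}$ is on if and only if $m_i(t-k-1)=0$.
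\item[(d)] $X_p$ points to $S_{k,n}$ for the unique $k\in\{p,p+2\}$ with $r_k\in\{1,2\}$.
\end{enumerate}

\textbf{\textsc{One iteration.}} Fix $t<T$ and write $J=J^{\mu_t}$. We show that the two successors of every decision node have different values, and that the step of PI leads to $\mu_{t+1}$.

\claim{6}{$J(L_{1-p})-J(L_p)$ equals $\delta$ if $t-p$ is even, and $-\delta$ if $t-p$ is odd.}

Consider a register $k$ with $r_k\ne3$, so that $m(t-k)=m(t-k-1)$. If bit $i$ of this number is $1$, then $C_{k,i}$ is off and has value $J(L_p)+8$. If the bit is $0$, then $C_{k,i}$ is on while $Z_{k,i}$ and $B^1_{k,i}$ are off, so $C_{k,i}$ has value $J(L_p)+4$. In both cases,
\begin{equation}\label{eq:bit}
J(C_{k,i})=J(L_p)+4+4m_i(t-k-1).
\end{equation}
In $J(S_{k,n})$, the node $S_{k,0}$ has weight $2^{-n}$ and $C_{k,i}$ has weight $2^{i-n}$. With $M=2^{n+3}-7$, it follows that
\begin{equation}\label{eq:reg}
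2^n\big(J(S_{k,n})-J(L_p)\big)=4-k+4(2^n-1)+4m(t-k-1)=M-t+r_k .
\end{equation}
Next, $J(Q_{p,j})=(1-2^{-j})J(L_p)$ by induction on $j$. The equation of $L_p$ therefore reads
\[
J(L_p)=2^{2n+1}\big(J(X_p)-J(L_p)\big).
\]
By (d) and \eqref{eq:reg}, we get $J(L_p)=\delta(M-t+r_k)$, where $k$ is the register to which $X_p$ points. Its phase is $1$ if $t-p$ is even and $2$ otherwise. This proves the claim.

\claim{7}{A gate of layer $k$ has value $J(L_p)$ if it is off, and $J(L_p)+\lambda$ if it is on, where $\lambda=\delta-\frac14$. Its comparison is strict, and the step of PI gives \textup{(a)} at time $t+1$.}

The value of a gate that is off is clear. Suppose that $t-k$ is even. All inputs are then off, so their $\mix$ has value $J(L_{1-p})$. By Claim 6, the second successor of the gate has value
\[
J(L_{1-p})+\delta-\tfrac12=J(L_p)+2\lambda>J(L_p).
\]
The gate thus has value $J(L_p)+\lambda$ if it is on, and it is off after the step. This settles all the values, since gates are on only when $t-k$ is even.

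Suppose now that $t-k$ is odd. Let $\sigma$ be the total weight in the $\mix$ of the inputs that are on. The second successor has value
\[
J(L_{1-p})+\delta-\tfrac12+\tfrac12\sigma\lambda=J(L_p)+\tfrac12(\sigma\lambda-1).
\]
If no input is on, then $\sigma=0$ and this is below $J(L_p)$. Otherwise $\sigma\lambda\ge2^{-n}\lambda>1$ and it is above $J(L_p)$. So the gate obeys the NOR rule. For $k\ge1$, layer $k-1$ displays $m(t+1-k)$, and layer $k$ displays the same number after the step. For $k=0$, layer $3$ displays $m(t-3)$, and layer $0$ displays $m(t-3)-1=m(t+1)$ after the step.

\claim{8}{The comparisons at $Z_{k,i}$, $C_{k,i}$ and $X_p$ are strict, and the step of PI gives \textup{(b)}, \textup{(c)} and \textup{(d)} at time $t+1$.}

Since $0<18<\lambda$, Claim 7 shows that $Z_{k,i}$ is on after the step exactly when $B^1_{k,i}$ is on now. This happens when $t-k$ is even and $m_i(t-k)=1$. As $m(t+1-k)=m(t-k)$ for even $t-k$, we obtain (b).

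If $m_i(t-k)=0$, then $Z_{k,i}$ and $B^1_{k,i}$ are off, and $J(Z_{k,i})=J(L_p)$. If $m_i(t-k)=1$, then $J(Z_{k,i})$ equals $J(L_p)+\lambda$ for even $t-k$ and $J(L_p)+9$ for odd $t-k$. The switch $C_{k,i}$ compares this value with $J(H_p)=J(L_p)+8$. It is therefore on after the step exactly when $m_i(t-k)=0$, which is (c).

We have just seen that $J(Z_{k,i})\ge J(L_p)$ in all cases. Hence, for a register of phase $3$, the left-hand sides of \eqref{eq:bit} and \eqref{eq:reg} are at least the right-hand sides. If $X_p$ points to a register of phase $1$, its other register has phase $3$ and is strictly worse by \eqref{eq:reg}. So $X_p$ keeps its register, whose next phase is $2$. If $X_p$ points to a register of phase $2$, the other one has phase $0$ and is strictly better. So $X_p$ moves to that register, whose next phase is $1$. This is (d).

\textbf{\textsc{Conclusion.}} Claim 5 turns the network into a plain instance with $O(n)$ nodes and $23n+2$ free edges. By Claims 7 and 8, all gains of free edges under $\mu_t$ are nonzero, and PRI moves from $\mu_t$ to $\mu_{t+1}$, for every $t<T$. Consecutive policies differ by (a), so PRI takes at least $T$ iterations.
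\end{proof}

A plain instance with $N$ nodes is an SSP with $N$ states, at most two actions per state, unit costs, and transition probabilities $1/2$ or $1$. On it, PRI is Howard's PI. Theorem~\ref{thm2} therefore gives a $2^{\Omega(N)}$ lower bound for PI on this class of SSPs, under every rule for breaking ties.

\section{Two further cases}

In applications, the surfer usually restarts at each step with some probability $c$, from a node drawn from a fixed distribution. This is called \textit{zapping}. The improvement step then activates a free edge $(i,j)$ when $\p_j$ is at most the mean of $\p$ over the heads of the active edges leaving $i$; for $c=0$ this is the rule of Section 1. Theorem 2 of \cite{HDJ11} bounds the number of iterations by $1/c$ times a polynomial in the input size. Our next result shows that the factor $1/c$ cannot be replaced by any power of $\log(1/c)$, nor even by $c^{-o(1)}$.

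\begin{thm}\label{thm3}
There is a constant $\alpha>0$ with the following property. For every small enough $c>0$, there is a plain instance with $O(\log(1/c))$ nodes on which PRI with zapping probability $c$ takes at least $c^{-\alpha}$ iterations from some initial policy, whatever the restart distribution.
\end{thm}

\begin{proof}
The instance of Theorem~\ref{thm2} has $N\le\kappa n$ nodes, for an absolute constant $\kappa$. Take $n=\lfloor\log_2(1/c)/(7\kappa)\rfloor$, so that $c\le2^{-7N}$. Fix a policy. Let $P,\p$ be its transition matrix and hitting times without zapping, and $P_c,\psi$ those with zapping. Then $\psi-\p=(I-P)^{-1}(P_c-P)\psi$ and $\|(P_c-P)\psi\|\le c\|\psi\|$. Remark 3 gives $\|\psi-\p\|\le c\,4^N(4^N+\|\psi-\p\|)$, and so
\[
\|\psi-\p\|\le2c\,16^N<4^{-N}/2.
\]
At a node with a fixed edge to $a$ and a free edge to $b$, the improvement step compares the hitting times of $a$ and $b$. During the first $2^{n+1}$ iterations of Theorem~\ref{thm2} we have $\p_a\ne\p_b$, so $|\p_a-\p_b|\ge4^{-N}$ by Remark 3. Zapping thus changes none of these iterations, and $2^{n+1}\ge c^{-1/(7\kappa)}$.
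\end{proof}

We finally return to $c=0$ and allow arbitrary out-degrees. There may now be on the order of $N^2$ free edges, so Remark 1 only gives the bound $2^{O(N^2)}$. We show that the exponent in Theorem~\ref{thm2} is still optimal up to a factor $O(\log\log N)$. The proof measures progress through expected numbers of visits, an idea used in \cite{Ye,PY,Sch}.

\begin{thm}\label{thm4}
On every PRO instance with $N\ge2$ nodes whose fixed edges make it strongly connected, PRI takes $O\big(N\log N\,(2\log_2N+6)^N\big)$ iterations.
\end{thm}

\begin{proof}
Put $\Phi(\mu)=\sum_i\p_i^\mu$. Let $y_i^\nu$ be the sum of column $i$ of $(I-P^\nu)^{-1}$, divided by $|E_i^\nu|$. From any node, $v_t$ is reached within $N$ steps with probability at least $N^{-N}$. Hence $\Phi\le N^{N+2}$ and $1/N\le y_i^\nu\le N^{N+2}$. Multiplying each row $i$ of $I-P^\nu$ by $|E_i^\nu|$ gives an integer matrix with absolute row sums at most $2N$. So $\Phi(\nu)$ has denominator at most $(2N)^N$, and distinct values of $\Phi$ differ by at least $(2N)^{-2N}$.

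The \textit{type} of $\nu$ is the vector with entries $\lfloor\log_2(Ny_i^\nu)/N\rfloor$. There are at most $(\log_2N+3)^N$ types. Suppose that PRI moves from $\mu$ to $\mu'$ and that $\nu$ has the type of $\mu'$, so that $y^\nu\le2^Ny^{\mu'}$. Put $a_i=\sum_{e\in E_i^{\mu'}}g_e^\mu$. By Remark 1, $a_i$ is nonnegative and is at least the corresponding sum over $E_i^\nu$. Summing the entries of \eqref{eq:diff} gives
\begin{equation}\label{eq:type}
\Phi(\mu)-\Phi(\nu)\le\sum_iy_i^\nu a_i\le2^N\sum_iy_i^{\mu'}a_i=2^N\big(\Phi(\mu)-\Phi(\mu')\big).
\end{equation}

Let $\mu_0,\dots,\mu_T$ be a run, and write $\Phi_t=\Phi(\mu_t)$. By Remark 1, $\Phi_0>\dots>\Phi_{T-1}$. Let $t_1<\dots<t_r$ be the times in $\{1,\dots,T-1\}$ at which a given type occurs, and put $t_0=0$. Apply \eqref{eq:type} with $\mu=\mu_{t_j-1}$ and $\nu=\mu_{t_r}$. This yields
\[
\Phi_{t_j}-\Phi_{t_r}\le(1-2^{-N})(\Phi_{t_j-1}-\Phi_{t_r})\le(1-2^{-N})(\Phi_{t_{j-1}}-\Phi_{t_r}).
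\]
Therefore $(2N)^{-2N}\le\Phi_{t_{r-1}}-\Phi_{t_r}\le(1-2^{-N})^{r-1}N^{N+2}$, and $r=O(2^NN\log N)$. Multiplying by the number of types completes the proof.
\end{proof}

We do not know whether the factor $\log\log N$ in the exponent can be removed.

\begin{thebibliography}{HDJ12b}
\small
\bibitem[BP98]{BP} S. Brin and L. Page. The anatomy of a large-scale hypertextual Web search engine. \textit{Computer Networks and ISDN Systems}, 30, 1998.
\bibitem[BT91]{BT} D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. \textit{Mathematics of Operations Research}, 16, 1991.
\bibitem[CJB09]{CJB} B. Cs. Cs\'aji, R. M. Jungers and V. D. Blondel. PageRank optimization by edge selection. arXiv:0911.2280, 2009.
\bibitem[CY22]{CY} M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083, 2022.
\bibitem[FABG10]{FABG} O. Fercoq, M. Akian, M. Bouhtou and S. Gaubert. Ergodic control and polyhedral approaches to PageRank optimization. arXiv:1011.2348, 2010.
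\bibitem[Fea10]{Fea} J. Fearnley. Exponential lower bounds for policy iteration. In \textit{ICALP}, 2010.
\bibitem[Fri09]{Fri} O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In \textit{LICS}, 2009.
\bibitem[FS15]{FS} J. Fearnley and R. Savani. The complexity of all-switches strategy improvement. arXiv:1507.04500, 2015.
\bibitem[HDJ11]{HDJ11} R. Hollanders, J.-C. Delvenne and R. M. Jungers. Policy Iteration is well suited to optimize PageRank. arXiv:1108.3779, 2011.
\bibitem[HDJ12a]{HDJ12a} R. Hollanders, J.-C. Delvenne and R. M. Jungers. On the complexity of optimizing PageRank. In \textit{AlgoTel}, 2012.
\bibitem[HDJ12b]{HDJ12b} R. Hollanders, J.-C. Delvenne and R. M. Jungers. The complexity of Policy Iteration is exponential for discounted Markov Decision Processes. In \textit{IEEE CDC}, 2012.
\bibitem[HMZ13]{HMZ} T. D. Hansen, P. B. Miltersen and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \textit{Journal of the ACM}, 60, 2013.
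\bibitem[How60]{How} R. A. Howard. \textit{Dynamic Programming and Markov Processes}. MIT Press, 1960.
\bibitem[IT09]{IT} H. Ishii and R. Tempo. Computing the PageRank variation for fragile web data. \textit{SICE Journal of Control, Measurement, and System Integration}, 2, 2009.
\bibitem[KNV08]{KNV} C. de Kerchove, L. Ninove and P. Van Dooren. Maximizing PageRank via outlinks. \textit{Linear Algebra and its Applications}, 429, 2008.
\bibitem[MS99]{MS} Y. Mansour and S. Singh. On the complexity of policy iteration. In \textit{UAI}, 1999.
\bibitem[PY15]{PY} I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. \textit{Mathematics of Operations Research}, 40, 2015.
\bibitem[Sch16]{Sch} B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. \textit{Mathematics of Operations Research}, 41, 2016.
\bibitem[Tse90]{Tse} P. Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. \textit{Operations Research Letters}, 9, 1990.
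\bibitem[Ye11]{Ye} Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \textit{Mathematics of Operations Research}, 36, 2011.
\bibitem[ZP96]{ZP} U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. \textit{Theoretical Computer Science}, 158, 1996.
\bibitem[ZY26]{ZY} H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.
\end{thebibliography}

\end{document}
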